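# When is the LASSO estimator of a cointegrating vector super-consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koo, Anderson, Seo and Yao estimate the cointegrating vector in a predictive regression by normalising the LASSO coefficients. With several cointegrating relationships, least squares estimates this vector only at rate $\sqrt n$. We determine when the unstandardised LASSO attains rate $n$, for a penalty $\lambda$ that vanishes more slowly than $n^{-1/2}$.

With a fixed number of persistent predictors and a fixed sparse signal, the error has order $1/n$, $1/\sqrt n$ or $\lambda$, and a linear program decides which. If the stationary predictors are uncorrelated with the equilibrium errors, the order is $1/n$ exactly when the true vector locally *maximises* the variance of the equilibrium error among normalised cointegrating vectors. We also derive the limit distribution.

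We then allow more persistent predictors than observations, with Gaussian trend loadings and no stationary predictors. Under growth and nondegeneracy conditions, there is a sharp threshold in the number $m$ of stochastic trends. Below it, the angular error has order $\lambda\sqrt s$ if the $s$ nonzero coefficients are at least $\lambda$ in size. Above it, the error is at most of order $m/n$.

Keywords: predictive regression, cointegration, LASSO, super-consistency, phase transition

JEL: C13, C22, C55

## 1 Introduction

This paper studies the LASSO estimator of a cointegrating vector proposed by Koo, Anderson, Seo and Yao (2020), henceforth KASY. They regress a stationary return on persistent and stationary predictors and write the coefficient on the persistent block as $\beta=c\delta$ with $\|\delta\|_1=1$. The penalty then involves only $c$, and they obtain a limit distribution for $n(\hat\delta-\delta^0)$.

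Their framework has a single cointegrating relationship, but their tests often find several in the data. Section 6.3 of their working paper states that the asymptotic results carry over to that case. Classical theory suggests otherwise. Every vector in the cointegrating space produces a stationary regressor, so least squares locates the true direction within that space only at rate $\sqrt n$. We therefore ask whether an $\ell_1$ penalty can make the whole vector super-consistent when least squares cannot.

It can, for a geometric reason. The stochastic trends hold the estimate within $O_p(1/n)$ of the cointegrating space. That space cuts the $\ell_1$ ball in a polytope. If the true vector is a suitable vertex of this polytope, neither sampling noise nor shrinkage moves the estimated direction along an edge. Only the error in the trend directions remains.

We prove three results for the unstandardised LASSO with $\lambda\to0$ and $\sqrt n\lambda\to\infty$. The first two fix the sparse signal and the number of persistent predictors, and allow the number of stationary predictors to grow.

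Firstly, we give a necessary and sufficient condition for super-consistency and find the exact rate when it fails. Without stationary predictors, the condition is that $\delta^0$ locally maximises $\operatorname{Var}(\delta'x_t)$ among cointegrating vectors of unit $\ell_1$ norm. This reverses the usual role of the variance, which the regression of Engle and Granger (1987) minimises.

Secondly, we find the limit distribution. With several relationships, the limit objective of KASY has an unbounded set of minimisers, and we identify the one that the LASSO selects. With $m$ trends, the estimator is super-consistent exactly when it retains $m+1$ persistent predictors with probability tending to one.

Thirdly, we let the number $k$ of persistent predictors grow, possibly faster than $n$, in a model with Gaussian loadings and no stationary predictors. Here additional trends help. Under the conditions of Section 4.3, there is an explicit threshold $m^*$ of order $s\ln(ek/s)$. At $m=(1+\epsilon)m^*$ the error is smaller than the square of the error at $m=(1-\epsilon)m^*$.

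Section 2 reviews related work and Section 3 sets out the model. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The formal assumptions and all proofs are in Appendix A.

## 2 Relevant literature

The $\sqrt n$ rate of least squares within the cointegrating space is due to Park and Phillips (1989) and Sims, Stock and Watson (1990). Davidson (1998) calls a cointegrating vector *irreducible* if no proper subset of its variables is cointegrated. After normalisation, these vectors are the vertices of our polytope.

Lee, Shi and Gao (2022) derive limit theory for several LASSO variants with mixed roots in fixed dimension, and obtain an oracle property from two rounds of adaptive LASSO. Smeekes and Wijler (2021) study a penalised error correction model of growing dimension. Mei and Shi (2024) allow more unit roots than observations. For predictors that are not cointegrated, their $\ell_2$ rate is $s^{3/2}/n$ up to logarithms.

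The closest high-dimensional work is Chen, Liao, Mei and Shi (2026). They show that the standardised LASSO is inconsistent under cointegration, and note the same failure for the plain LASSO at a diverging penalty. They then prove an oracle property for folded concave penalties, assuming a sparse cointegrating system and a lower bound on the nonzero coefficients.

In fixed dimension, any method that selects the true support and refits will estimate an irreducible vector at rate $n$. Our results concern a single unweighted convex fit, which generally selects the wrong support. Our high-dimensional upper bound allows dense loadings and arbitrarily small nonzero coefficients. We know of no earlier characterisation of super-consistency for the normalised LASSO vector, nor of a threshold for it in the number of trends.

The methods come from two literatures. The local expansion follows Knight and Fu (2000) and Zou (2006). Our condition is related to the irrepresentable condition of Zhao and Yu (2006), and to its version under a known linear constraint in Lin et al. (2014). In our setting the constraints are unknown and the data impose them.

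The threshold calculation adapts the Gaussian comparison approach to the phase transition of Donoho and Tanner (2009); see Gordon (1988), Stojnic (2009) and Amelunxen et al. (2014). Our model for the cointegrating space is the planted sparse vector model studied by Demanet and Hand (2014). Qu, Sun and Wright (2016) analyse the $\ell_1/\ell_2$ ratio in such a model. In those papers the subspace is observed.

## 3 Econometric framework: Predictive regression with common trends

For $t=1,\dots,n$, consider

$$y_t=x_{t-1}'\beta^0+z_{t-1}'\alpha^0+u_t,\qquad x_t=A\tau_t+e_t. \tag{1}$$

The $m$ trends $\tau_t$ have stationary increments and start from $\tau_{-1}=0$. The series $e_t\in\mathbb R^k$, $z_t\in\mathbb R^p$ and $u_t$ are stationary with mean zero. The $k\times m$ matrix $A$ has rank $m$, with $1\le m<k$. The cointegrating space is $\mathcal C=\ker A'$, of dimension $r=k-m$. The researcher knows neither $A$ nor $m$.

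The regression is balanced: $\beta^0=c^0\delta^0$ with $c^0>0$, $\delta^0\in\mathcal C$ and $\|\delta^0\|_1=1$. Let $S$ be the support of $\delta^0$ and let $s=|S|$.

Let $X,Z,T,E$ have rows $x_{t-1}',z_{t-1}',\tau_{t-1}',e_{t-1}'$, so that $X=TA'+E$. We write $\|\cdot\|$ for the Euclidean or operator norm. The estimator of KASY is

$$(\hat\beta,\hat\alpha)\in\arg\min_{\beta,\alpha}\ \|Y-X\beta-Z\alpha\|^2/n+\lambda(\|\beta\|_1+\|\alpha\|_1),\qquad \hat\delta=\hat\beta/\|\hat\beta\|_1. \tag{2}$$

## 4 LASSO estimation of the cointegrating vector

Write $\theta=(\beta,\alpha)$. Let $\Sigma$ be the covariance of $q_t=(e_t',z_{t1},z_{t2},\dots)'$, and mark its two blocks of coordinates by the subscripts $x$ and $z$. The directional derivative of the $\ell_1$ norm at $\theta$ is

$$\phi_\theta(v)=\sum_{j:\theta_j\ne0}\operatorname{sgn}(\theta_j)v_j+\sum_{j:\theta_j=0}|v_j|,$$

and we abbreviate $\phi=\phi_{\delta^0}$. Define

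$$v^o=\underset{v:\ v_x\in\operatorname{span}(\delta^0)}{\arg\min}\ \{v'\Sigma v+\phi_{\theta^0}(v)\},\qquad g=-2(\Sigma v^o)_x. \tag{3}$$

Here $\lambda v^o$ is the first-order bias of a LASSO that is told $\delta^0$. The vector $g$ measures the covariance of $e_t$ with the signal that this bias leaves in the residual. Without stationary predictors,

$$g=\Sigma\delta^0/(\delta^{0\prime}\Sigma\delta^0). \tag{4}$$

The behaviour of $\hat\delta$ is governed by the linear program

$$\max_{\delta\in\mathcal P}\ g'\delta,\qquad \mathcal P=\{\delta\in\mathcal C:\|\delta\|_1\le1\}. \tag{5}$$

### 4.1 Rate of convergence

Conditions **A1**–**A3** in Appendix A fix $k$ and the sparse vector $\theta^0$, and allow $p\to\infty$. They impose standard limits on the sample moments and require $\lambda\to0$ and $\sqrt n\lambda\to\infty$. Serial dependence and endogenous trends are permitted.

**Proposition 1** *Under **A1**–**A3**, exactly one of the following holds.*

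*(a) $\delta^0$ is the unique solution of (5). Then $n(\hat\delta-\delta^0)$ converges in distribution to an almost surely nonzero vector.*

*(b) $\delta^0$ solves (5), but not uniquely. Then $\sqrt n(\hat\delta-\delta^0)$ converges in distribution to a vector that is nonzero with positive probability.*

*(c) $\delta^0$ does not solve (5). Then $(\hat\delta-\delta^0)/\lambda$ converges in probability to a nonzero constant.*

Proof. See Appendix A. ■

If $r=1$, then $\mathcal P$ is the segment joining $\pm\delta^0$ and case (a) always holds. This is the setting of KASY. If $r\ge2$, the LASSO direction converges faster than that of least squares in case (a), at the same rate in case (b), and more slowly in case (c). Case (a) requires $\delta^0$ to be a vertex of $\mathcal P$, hence irreducible. Section 5 shows that irreducibility is not sufficient.

**Corollary 1** *Assume **A1**–**A3**, and suppose that $z_t$ is absent or uncorrelated with $\delta'x_t$ for every $\delta\in\mathcal C$. Then $\hat\delta-\delta^0=O_p(1/n)$ if and only if $\delta^0$ is a local maximiser of $\operatorname{Var}(\delta'x_t)$ on $\{\delta\in\mathcal C:\|\delta\|_1=1\}$.*

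Proof. See Appendix A. ■

A global maximiser exists. So every such system has a cointegrating vector that the LASSO would estimate super-consistently, whatever the rank.

### 4.2 Large sample distribution and the selected predictors

Let $(\mathscr W,\mathscr U)$ be the Brownian limit of the partial sums of $(\Delta\tau_t,u_t)$. Let $\Lambda$ be the one-sided long-run covariance in **A2**, and put

$$\Omega=\int_0^1\mathscr W\mathscr W',\qquad \Xi=\Omega^{-1}\Big(\int_0^1\mathscr W\,d\mathscr U+\Lambda\Big).$$

In this notation, the limit problem of KASY is to minimise

$$D(b)=-2c^0b'A\Omega\Xi+(c^0)^2b'A\Omega A'b$$

subject to $\phi(b)=0$. Its solution set is

$$\mathcal M=\{b:\ \phi(b)=0,\ A'b=\Xi/c^0\}.$$

This set is a single point if $r=1$ and is unbounded if $r\ge2$. Let $\hat S$ be the support of $\hat\beta$.

**Proposition 2** *Assume **A1**–**A3**.*

*(i) In case (a), $n(\hat\delta-\delta^0)\xrightarrow{d}b^*$, where $b^*$ maximises $g'b$ over $\mathcal M$. Any tie is resolved by maximising $\Gamma'b$, with the random vector $\Gamma$ defined in (12). This determines $b^*$ almost surely.*

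*(ii) In all cases $\Pr\{|\hat S|\ge m+1\}\to1$. Moreover, $\Pr\{|\hat S|=m+1\}\to1$ if and only if case (a) holds.*

Proof. See Appendix A. ■

In the super-consistent case, the LASSO thus keeps exactly $m+1-s$ irrelevant persistent predictors, with coefficients of order $1/n$. In that case $k-|\hat S|+1$ consistently estimates the cointegrating rank.

### 4.3 Many persistent predictors

We now drop $z_t$ and let $k$, $m$ and $s$ vary with $n$. Condition **B1** makes the shocks a sub-Gaussian linear process with well-conditioned covariances. Condition **B2** sets $\|\beta^0\|=1$ and draws Gaussian loadings subject to $A'\beta^0=0$. Condition **B3** requires, for a fixed $\epsilon\in(0,1)$,

$$k\to\infty,\qquad m\le(1-\epsilon)k,\qquad n\lambda^2/\ln k\to\infty,\qquad (m+s)\lambda^2\to0. \tag{6}$$

There are therefore at least $\epsilon k$ cointegrating relationships. For $\lambda=\ln k/\sqrt n$, the analogue of the choice in KASY, the last two requirements reduce to $(m+s)\ln^2k=o(n)$.

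With $g$ as in (4) and $\mathsf n$ standard normal, define

$$M(\mu)=s+\mu^2\|\operatorname{sgn}(\delta^0_S)-g_S\|^2+\sum_{j\notin S}\mathbb E\big(|\mathsf n+\mu g_j|-\mu\big)_+^2,\qquad m^*=\inf_{\mu\ge0}M(\mu),$$

$$\kappa^2=\|\operatorname{sgn}(\delta^0_S)-g_S\|^2+\sum_{j\notin S}(|g_j|-1)_+^2.$$

The number $\kappa$ is the distance from $g$ to the subdifferential of the $\ell_1$ norm at $\delta^0$. The nondegeneracy condition **B4** is $\kappa^2\ge\epsilon s$.

**Proposition 3** *Assume **B1**–**B3**. There are positive constants $c,C,C_0$, depending only on those in the assumptions, for which the bounds in (i) and (ii) hold with probability tending to one.*

*(i) Suppose that $m\ge C_0s\ln(ek/s)$, or that **B4** holds and $m\ge(1+\epsilon)m^*$. Then*

$$\angle(\hat\delta,\delta^0)\le Cm/n.$$

*(ii) Suppose that **B4** holds, $m\le(1-\epsilon)m^*$ and $\min_{j\in S}|\beta^0_j|\ge\lambda$. Then*

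$$c\lambda\sqrt s\le\angle(\hat\delta,\delta^0)\le C\lambda\sqrt s.$$

*(iii) Under **B4**, $m^*\asymp s\ln(ek/s)$. If also $k/s\to\infty$, then $m^*\sim2\kappa^2\ln(k/s)$.*

Proof. See Appendix A. ■

Each trend acts as a nearly noiseless linear measurement of $\beta^0$, and $m^*$ such measurements pin down its direction. Just above the threshold the error is $O_p(s\ln(ek/s)/n)$, which is $o_p(\lambda^2s)$.

Above the threshold, shrinkage still biases the length of $\hat\beta$, but a regression on one variable corrects it. Define

$$\check\beta=\frac{Y'X\hat\beta}{\|X\hat\beta\|^2}\,\hat\beta,\qquad \beta^{\rm or}=\frac{Y'X\delta^0}{\|X\delta^0\|^2}\,\delta^0.$$

The second estimator is infeasible because it uses the true cointegrating vector.

**Corollary 2** *Under the conditions of Proposition 3(i), $\|\check\beta-\beta^{\rm or}\|=O_p(m/n)$ and $\|\check\beta-\beta^0\|=O_p(n^{-1/2}+m/n)$.*

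Proof. See Appendix A. ■

If in addition $m=o(\sqrt n)$, the entire $k$-vector is estimated at rate $\sqrt n$, with no factor in $s$ or $\ln k$.

## 5 Examples

### 5.1 Spreads

Let all predictors load equally on one trend, as in a simple model of bond yields. Omit $z_t$, and let the true predictor be the spread $x_{1t}-x_{2t}$. For $j\ge3$, let $\rho_j$ be the population regression coefficient of $x_{jt}-x_{2t}$ on $x_{1t}-x_{2t}$. Set $\rho_1=1$ and $\rho_2=0$.

The vertices of $\mathcal P$ are the normalised spreads $x_{it}-x_{jt}$, at which the objective in (5) equals $\rho_i-\rho_j$. Case (a) therefore holds if $0<\rho_j<1$ for all $j\ge3$. Case (c) holds if some $\rho_j$ lies outside $[0,1]$, and case (b) holds otherwise. One irrelevant yield can thus raise the error from order $1/n$ to order $\lambda$.

For instance, let the predictors be a log price and its first two lags, and let only the latest price change predict $y_t$. Then $-\rho_3$ is the first autocorrelation of price changes. The error has order $1/n$, $1/\sqrt n$ or $\lambda$ according to whether that autocorrelation is negative, zero or positive.

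### 5.2 Uncorrelated idiosyncratic components

In Section 4.3, take $\Sigma=I$. Then $\kappa^2=s-\|\beta^0\|_1^2/\|\beta^0\|^2$, so the threshold depends on how unequal the nonzero coefficients are.

Suppose half of them are three times as large in magnitude as the other half. Then $\kappa^2=s/5$, and $m^*\sim0.4\,s\ln(k/s)$ as $k/s\to\infty$. This is one fifth of the $2s\ln(k/s)$ Gaussian measurements that basis pursuit needs.

## 6 Conclusion

With several cointegrating relationships, the LASSO estimator of KASY is super-consistent exactly when the true vector uniquely solves the linear program (5). In large systems with Gaussian loadings, fast estimation sets in at a sharp threshold in the number of trends.

The results do not cover standardised predictors or penalties of order $n^{-1/2}$. Propositions 1 and 2 are pointwise in the parameters. Proposition 3 excludes stationary predictors, and we do not claim that its upper bound $m/n$ is minimax.

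## A Proofs

**Assumptions**

Let $\mathcal L=\{v\in\ell_2:v_x\in\mathcal C\}$. Below, $J$ is any fixed finite index set containing the $k$ persistent coordinates. The matrix $Q_J$ has rows $q_{t-1,J}'$, and $\mathcal L_J$ consists of the vectors in $\mathcal L$ supported on $J$.

**A1** $A$ and $\theta^0$ are fixed, and $\theta^0$ has finite support. The vector $z_t$ is either a fixed finite list of series, or the first $p\to\infty$ members of a fixed infinite list. The operator $\Sigma$ is bounded on $\ell_2$, and $v'\Sigma v/\|v\|^2$ is bounded away from zero on $\mathcal L\setminus\{0\}$.

**A2** For each $J$, $Q_J'Q_J/n-\Sigma_{JJ}=O_p(n^{-1/2})$, $T'Q_J=O_p(n)$, and

$$\Big(\frac{T'T}{n^2},\frac{T'u}{n},\frac{Q_J'u}{\sqrt n}\Big)\xrightarrow{d}\Big(\Omega,\int_0^1\mathscr W\,d\mathscr U+\Lambda,\ N\Big).$$

The Brownian motion $(\mathscr W,\mathscr U)$ has nonsingular covariance and $\Lambda$ is constant. The vector $N$ is Gaussian, with $\operatorname{Var}(v'N)>0$ for $0\ne v\in\mathcal L_J$.

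**A3** $\lambda\to0$ and $\sqrt n\lambda\to\infty$. Uniformly over the columns $Z_j$ of $Z$, we have $Z_j'u=o_p(n\lambda)$, $\|Z_j\|^2=O_p(n)$ and, for each $J$, $Z_j'Q_J/n-\Sigma_{jJ}=o_p(1)$.

For Section 4.3 there are no stationary predictors, and $K\ge1$ and $\epsilon\in(0,1)$ are fixed.

**B1** $(\Delta\tau_t',e_t',u_t)'=\sum_{l\ge0}\Phi_l\varepsilon_{t-l}$ with $\sum_l\|\Phi_l\|\le K$. All coordinates of all $\varepsilon_t$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. Also $\mathbb Ee_{t-1}u_t=0$. The eigenvalues of $\Sigma=\mathbb Ee_te_t'$ and of the spectral density of $\Delta\tau_t$ are at least $1/K$.

**B2** $\|\beta^0\|=1$ and $A=\Pi G/\sqrt m$, where $\Pi=I-\beta^0\beta^{0\prime}$. The $k\times m$ matrix $G$ is standard Gaussian and independent of the shocks.

**B3** Condition (6) holds.

**B4** $\kappa^2\ge\epsilon s$.

**Remark 1** *Assumption **A2** lists the usual limits for cointegrated systems. The uniform bounds in **A3** follow from (21) and a union bound when $z_t$ is part of a process as in **B1**, $\mathbb Ez_{t-1}u_t=0$ and $n\lambda^2/\ln(2p)\to\infty$. No irrepresentable condition is imposed on the stationary predictors.*

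### A.1 Propositions

**Proof of Proposition 1.**

*Step 1: the population problem.* Let $v^*$ minimise the objective in (3) over $\mathcal L$. Both $v^*$ and $v^o$ exist and are unique, because the objective is lower semicontinuous and strongly convex on $\mathcal L$. The first-order condition for $v^o$ along $(\delta^0,0)$ gives $g'\delta^0=1$.

The penalty is separable, $v^o$ is optimal in the $z$ coordinates, and $\phi(v^o_x+d)=\phi(v^o_x)+\phi(d)$. Hence $v^*=v^o$ if and only if

$$\phi(d)\ge g'd\quad\text{for all }d\in\mathcal C. \tag{7}$$

We have $\phi(d)\le\|d\|_1$ always, and $\|\delta^0+d\|_1=1+\phi(d)$ for small $d$. So (7) holds exactly when $\delta^0$ solves (5). Consequently $v_x^*\notin\operatorname{span}(\delta^0)$ in case (c), and $v^*=v^o$ in cases (a) and (b).

In the latter two cases put $\mathcal K_x=\{d\in\mathcal C:\phi(d)=g'd\}$. Every solution of (5) lies in $\mathcal K_x$. Conversely, for small $d\in\mathcal K_x$, the normalisation of $\delta^0+d$ solves (5). Thus $\mathcal K_x=\operatorname{span}(\delta^0)$ in case (a), and $\mathcal K_x$ is strictly larger in case (b).

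In all cases let $\gamma=-2\Sigma v^*\in\ell_2$. Let $J$ consist of the persistent coordinates and the finitely many $j$ with $|\gamma_j|>1/2$. The optimality conditions show that $\theta^0$ and $v^*$ are supported on $J$. They also give $\nu\in\mathbb R^m$ such that, for all small $\lambda$,

$$\zeta:=(\gamma_x+A\nu,\gamma_z)\in\partial\|\theta_\lambda\|_1,\qquad \theta_\lambda:=\theta^0+\lambda v^*. \tag{8}$$

Until Step 4 we study the LASSO restricted to $J$, and write $Q=Q_J$ and $\hat\Sigma=Q'Q/n$. This estimator depends only on the moments in **A2**. By passing to subsequences and using Skorokhod's representation, we may treat the normalised moments as converging almost surely.

*Step 2: the trend coordinates.* Let $R$ stack $A(A'A)^{-1}$ above a zero block, and put $\tilde T=T+QR$. Write $\hat\theta-\theta^0=R\hat\xi+\hat h$, where $\hat\xi=A'\hat\beta$ and $\hat h\in\mathcal L_J$. The residual is $\hat u=u-\tilde T\hat\xi-Q\hat h$.

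In the coordinates $(n\xi,\sqrt nh)$, the Gram matrix has a positive definite block diagonal limit. The restricted estimator is therefore eventually unique. Comparison with $\theta^0$ gives

$$\|\tilde T\hat\xi+Q\hat h\|^2\le2u'(\tilde T\hat\xi+Q\hat h)+n\lambda\|R\hat\xi+\hat h\|_1,$$

so $\hat h=O(\lambda)$. The Kuhn–Tucker conditions give $\tilde T'\hat u=O(n\lambda)$, and $\tilde T'Q\hat h=O(n\lambda)$ as well. Hence $\tilde T'\tilde T\hat\xi=T'u+o(n)$, and

$$n\hat\xi\to\Xi. \tag{9}$$

*Step 3: the stationary coordinates.* Write

$$\hat\theta=\theta_\lambda+R\hat\xi+\hat H/\sqrt n, \tag{10}$$

and set

$$N_n=n^{-1/2}Q'(u-\tilde T\hat\xi)-\lambda\sqrt n(\hat\Sigma-\Sigma)v^*.$$

Then $N_n\to N$. Hold $\hat\xi$ fixed, multiply the objective by $n$, and use $\gamma'H=\zeta'H$ on $\mathcal L_J$. This shows that $\hat H$ minimises

$$H'\hat\Sigma H-2H'N_n+B_n(H)+o(1)$$

over $\mathcal L_J$, where

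$$B_n(H)=n\lambda\big(\|\theta_\lambda+H/\sqrt n\|_1-\|\theta_\lambda\|_1-\zeta'H/\sqrt n\big).$$

The $o(1)$ term is at most $n\lambda\|R\hat\xi\|_1$, uniformly in $H$. By (8), $B_n\ge0$. Comparison with $H=0$ then shows that $\hat H$ and $B_n(\hat H)$ are bounded.

The nonzero entries of $\theta_\lambda$ are of larger order than $n^{-1/2}$. So on bounded sets, eventually $B_n=\lambda\sqrt n\,B$, where

$$B(H)=\sum_{j:\theta_{\lambda,j}=0}(|H_j|-\zeta_jH_j).$$

Every limit point of $\hat H$ therefore lies in the convex cone $\mathcal K=\{H\in\mathcal L_J:B(H)=0\}$. Comparison with each point of $\mathcal K$ yields

$$\hat H\to H^*=\arg\min_{H\in\mathcal K}\{H'\Sigma H-2H'N\}. \tag{11}$$

Substituting (10) into the residual also gives

$$\hat g:=\frac{2E'\hat u}{n\lambda}=\gamma_x+\frac{2}{\lambda\sqrt n}\{\Gamma+o(1)\},\qquad \Gamma:=(N-\Sigma H^*)_x. \tag{12}$$

*Step 4: the remaining predictors.* By (9)–(11), $\|\hat u-u+\lambda Qv^*\|=O_p(1)$. Assumption **A3** then gives $2Z_j'\hat u/(n\lambda)=\gamma_j+o_p(1)$, uniformly over $j\notin J$. Since $|\gamma_j|\le1/2$, the Kuhn–Tucker inequalities hold strictly outside $J$ with probability tending to one. All LASSO solutions have the same residual. The restricted estimator is therefore the unique solution of (2) on this event.

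*Step 5: normalisation.* Let $\pi(d)=d-\phi(d)\delta^0$. This map is continuous and positively homogeneous, and it vanishes exactly on $\operatorname{span}(\delta^0)$. For $c$ near $c^0$ and $d$ small,

$$\frac{c\delta^0+d}{\|c\delta^0+d\|_1}-\delta^0=\frac{\pi(d)}{c+\phi(d)}.$$

In case (c), (10) therefore gives $(\hat\delta-\delta^0)/\lambda\to\pi(v_x^*)/c^0\ne0$.

In cases (a) and (b), it gives $\sqrt n(\hat\delta-\delta^0)\to\pi(H^*_x)/c^0$. In these cases $\gamma_x=g$, and the $x$ part of $B(H)$ is $\phi(H_x)-g'H_x$. So $\mathcal K$ is the product of $\mathcal K_x$ and a cone in the $z$ coordinates.

In case (b), choose $d\in\mathcal K_x\setminus\operatorname{span}(\delta^0)$. At $N=\Sigma(d,0)$ we have $H^*=(d,0)$. The minimiser $H^*$ is continuous in the projection of $N$ on $\mathcal L_J$, and that projection has full support. Hence $\Pr\{\pi(H^*_x)\ne0\}>0$.

Case (a) follows from Proposition 2(i), proved next, because $A'b^*=\Xi/c^0\ne0$ almost surely. ■

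**Proof of Proposition 2.** We keep the notation and the almost sure representation above.

(i) For $\omega\in\mathbb R^m$, define the polyhedron

$$\mathcal B(\omega)=\{b:A'b=\omega,\ \phi(b)\le0\}.$$

It is nonempty, since subtracting a positive multiple of $\delta^0$ lowers $\phi$ and leaves $A'b$ unchanged. In case (a), (7) is strict off $\operatorname{span}(\delta^0)$. Every nonzero recession direction $d$ therefore satisfies $g'd<0$. In particular, $\mathcal B(\omega)$ contains no line.

Put $\hat b=n(\hat\delta-\delta^0)$ and $\hat\omega=n\hat\xi/\|\hat\beta\|_1$, so that $\hat\omega\to\Xi/c^0$. Eventually $\hat\delta$ has the signs of $\delta^0$ on $S$. Then $\phi(\hat b)=0$ and $\hat b\in\mathcal B(\hat\omega)$.

The subgradient $\hat\zeta=2X'\hat u/(n\lambda)$ satisfies $\hat\zeta'b\le\phi(b)$ for all $b$, and $\hat\zeta'\hat b=0$. Also, $\hat\zeta-\hat g$ lies in the range of $A$. Hence $\hat b$ maximises $\hat g'b$ over $\mathcal B(\hat\omega)$.

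The unit edge directions of all the polyhedra $\mathcal B(\omega)$ lie in one finite set $\mathcal D\subset\mathcal C$, because the constraint matrix does not depend on $\omega$. Suppose $d\in\mathcal D$ and $g'd=0$. Then $d\notin\operatorname{span}(\delta^0)$. In case (a), $H^*$ is a function of $(\delta^{0\prime}N_x,N_z)$. Given these variables, $d'N_x$ has a continuous distribution by **A2**. So $\Gamma'd\ne0$ almost surely.

By (12), for large $n$ and every $d\in\mathcal D$, the sign of $\hat g'd$ is that of the first nonzero entry of $(g'd,\Gamma'd)$. A vertex is the unique optimum exactly when the objective decreases along every edge leaving it. Hence, for every $\omega$, $\hat g'b$ has a unique maximiser $b(\omega)$ on $\mathcal B(\omega)$. It is the point that first maximises $g'b$ and then $\Gamma'b$.

The same point maximises $(g+\eta\Gamma)'b$ for a small $\eta>0$ that does not depend on $n$ or $\omega$. The solution set of a linear program with fixed objective and constraint matrix is Lipschitz in the right-hand side, wherever it is nonempty (Mangasarian and Shiau, 1987). Therefore $\hat b=b(\hat\omega)\to b(\Xi/c^0)$. This limit lies in $\mathcal M$ because $\phi(\hat b)=0$, so it equals $b^*$.

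(ii) Given $\mathscr W$, the vector $\Xi$ is a nondegenerate Gaussian. Almost surely it avoids the finitely many proper subspaces spanned by rows of $A$. Since $\hat\xi$ is a combination of the rows indexed by $\hat S$, (9) shows that these rows eventually have rank $m$. Thus

$$|\hat S|=m+\dim\mathcal C_{\hat S},$$

where $\mathcal C_{\hat S}$ is the space of cointegrating vectors supported on $\hat S$. This space eventually contains $\delta^0$, which proves the first claim.

In case (c) it also contains $v^*_x$. In case (b) it contains $H^*_x$, which is not proportional to $\delta^0$ with positive probability. So $\Pr\{|\hat S|=m+1\}$ does not tend to one in these cases.

In case (a), suppose that $\dim\mathcal C_{\hat S}\ge2$. Choose $0\ne d\in\mathcal C_{\hat S}$ with $\operatorname{sgn}(\hat\delta)'d=0$. Then $\hat b\pm\eta d\in\mathcal B(\hat\omega)$ for small $\eta$. This is impossible, because $\hat b$ is a vertex. ■

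**Proof of Corollary 1.** Let $V(\delta)=\operatorname{Var}(\delta'x_t)$ on $\mathcal C$. Problem (3) separates and gives $v_x^o=-\delta^0/\{2V(\delta^0)\}$. So for $d\in\mathcal C$,

$$V(\delta^0+d)-V(\delta^0)=2V(\delta^0)g'd+V(d).$$

In case (a), since $\mathcal P$ is a polytope, there is $c>0$ with $g'd\le-c\|d\|$ whenever $\delta^0+d\in\mathcal P$. Hence $\delta^0$ is a local maximiser of $V$ on $\mathcal P$. Otherwise some feasible $d\ne0$ has $g'd\ge0$, and $V$ increases strictly along it. By homogeneity, local maxima on $\mathcal P$ and on its boundary coincide. Proposition 1 completes the proof. ■

In the remaining proofs, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $K$ and $\epsilon$. Let $P$ be the projection on the columns of $T$, and put

$$\|v\|_n=\frac{\|v\|}{\sqrt n},\quad \iota=\sqrt{\frac{\ln k}{n}},\quad \bar m=\lceil m+s+\ln k\rceil,\quad \ell=\ln\frac{ek}{m},\quad w=E\beta^0.$$

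By **B3**, $\iota=o(\lambda)$, $\iota\sqrt{m+s}\to0$ and $\bar m/n\to0$. Also put

$$f=\operatorname{sgn}(\delta^0)-g,\qquad \psi(h)=\phi(h)-g'h=f'h+\|h_{S^c}\|_1.$$

Then $\|f\|+\|g\|\lesssim\sqrt s$, $f'\beta^0=0$ and $\psi(h)=\psi(\Pi h)$.

**Proof of Proposition 3.** Part (iii) is Lemma 2. For the rest, we work on the events of Lemmas 1 and 3.

*Step 1: a preliminary bound.* The LASSO restricted to multiples of $\beta^0$ is $\tilde c\beta^0$, where

$$\tilde c=\frac{w'Y-n\lambda\|\beta^0\|_1/2}{\|w\|^2}=1+O(\lambda\sqrt s).$$

Let $\tilde u=Y-\tilde cw$ and

$$\tilde g=\frac{2E'\tilde u}{n\lambda}=\frac{2E'u}{n\lambda}+\Big(\|\beta^0\|_1-\frac{2w'u}{n\lambda}\Big)\frac{E'w}{\|w\|^2}.$$

Then $(\tilde g-g)'\beta^0=0$. By Lemma 1(a), $\|\tilde g-g\|_\infty\lesssim\iota/\lambda+\iota\sqrt s=o(1)$.

The LASSO objective at $\tilde c\beta^0+h$, minus its value at $\tilde c\beta^0$, equals

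$$\mathcal F(h)=\|Xh\|_n^2-2\tilde u'TA'h/n+\lambda\Psi(h),$$

where

$$\Psi(h)=\|\tilde c\beta^0+h\|_1-\|\tilde c\beta^0\|_1-\tilde g'h\ \ge\ \psi(h)-o(1)\big(\sqrt s\|\Pi h\|+\|h_{S^c}\|_1\big). \tag{13}$$

From now on $h=\hat\beta-\tilde c\beta^0$, $\xi=A'h$, $a=\|h_{S^c}\|_1$ and $\hat u=\tilde u-Xh$. Since $Xh=T\xi+Eh$, we have $\|Xh\|_n\ge\|Eh\|_n-\|PEh\|_n$. Lemma 1(b) and (d) then give

$$\|h\|+\|T\xi\|_n\lesssim\|Xh\|_n+\iota a.$$

Put $\varrho=\sqrt{\bar m/n}+\lambda\sqrt s$, which tends to zero. Combining $\mathcal F(h)\le0$, (13) and $\|P\tilde u\|_n\lesssim\sqrt{\bar m/n}$ yields

$$\|Xh\|_n^2+\lambda a/2\lesssim\varrho(\|Xh\|_n+\iota a).$$

Hence $\|Xh\|_n\lesssim\varrho$ and $\lambda a\lesssim\varrho^2$, so

$$\|h\|+\|T\xi\|_n\lesssim\varrho,\qquad \iota a=o(\varrho). \tag{14}$$

In particular $\|\hat\beta-\beta^0\|\to0$, and $\angle(\hat\delta,\delta^0)\asymp\|\Pi h\|$.

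*Step 2: proof of (ii).* By Lemma 2, $\bar m\lesssim s\ln k$. So $\varrho\asymp\lambda\sqrt s$, and (14) gives the upper bound.

Take $d$ from Lemma 3(c). Since $\psi(d)\le0$, we have $\|d\|_1\lesssim\sqrt s$. Put $\bar d=d-\beta^0\,w'Ed/\|w\|^2$. Then $X\bar d=E\bar d$ is orthogonal to $w$. By Lemma 1, $\|\bar d\|+\|E\bar d\|_n\lesssim1$ and $\|PE\bar d\|_n=o(1)$.

Let $\hat\zeta=2X'\hat u/(n\lambda)\in\partial\|\hat\beta\|_1$. By (14),

$$\lambda|(\hat\zeta-\tilde g)'\bar d|=\frac2n\big|(E\bar d)'(T\xi+E\Pi h)\big|\lesssim\|\Pi h\|+o(\lambda\sqrt s). \tag{15}$$

If $j\in S$ and $\hat\zeta_j\ne\operatorname{sgn}(\beta_j^0)$, then $\hat\beta_j\beta^0_j\le0$. Since $\hat\beta=(1+o(1))\beta^0+\Pi h$, this forces $|(\Pi h)_j|\ge\lambda/2$. Hence $\|\hat\zeta_S-\operatorname{sgn}(\beta^0_S)\|\le4\|\Pi h\|/\lambda$, and

$$(\hat\zeta-\tilde g)'\bar d\le\psi(d)+C\|\Pi h\|/\lambda+\|\tilde g-g\|_\infty\|d\|_1\le-\eta\sqrt s+C\|\Pi h\|/\lambda+o(\sqrt s).$$

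Together with (15), this gives $\|\Pi h\|\gtrsim\lambda\sqrt s$.

*Step 3: the error in (i) is controlled by the fitted trend.* Here $m\ge s$ and $m\gtrsim s\ln(ek/s)\ge\ln k$. So $\bar m\asymp m$ and $s\ell\lesssim m$.

Put $\vartheta=\sqrt{m/n}\,\|T\xi\|_n$. Lemma 1(c) gives $\|\xi\|\lesssim\vartheta$. By (14), $\|T\xi\|_n\le1$, so $\vartheta\le\lambda\sqrt{m/\ell}$ for large $n$. Lemma 3(b) supplies $b$ with

$$A'b=\xi,\qquad \|b\|\lesssim\vartheta,\qquad \|b\|_1\lesssim\sqrt{m/\ell}\,\vartheta.$$

In the inequality $\mathcal F(h)\le\mathcal F(b)$, the terms depending only on $\xi$ cancel. What remains implies

$$\|Eh\|_n^2+\lambda\Psi(h)\le\|Eb\|_n^2+\lambda\Psi(b)+2\|T\xi\|_n\big(\|PEh\|_n+\|PEb\|_n\big). \tag{16}$$

We have $\Psi(b)\le2\|b\|_1+\|g\|\|b\|\lesssim\sqrt{m/\ell}\,\vartheta$. By Lemma 1,

$$\|Eb\|_n\lesssim\vartheta,\qquad \|T\xi\|_n\|PEb\|_n\lesssim\vartheta^2+\iota\|b\|_1,\qquad \|T\xi\|_n\|PEh\|_n\lesssim\vartheta\|Eh\|_n+\iota a.$$

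Insert these bounds in (16), absorb $\vartheta\|Eh\|_n$ by completing the square, and divide by $\lambda$. With (13), this gives

$$\psi(h)\le C\sqrt{m/\ell}\,\vartheta+o(1)\big(\sqrt s\|\Pi h\|+a\big).$$

Now apply Lemma 3(a). Since $1\lesssim\mu\lesssim\sqrt\ell$ and $\mu\sqrt s\lesssim\sqrt m$, the $o(1)$ terms are absorbed, leaving

$$\|\Pi h\|+a/\sqrt m\lesssim\vartheta. \tag{17}$$

*Step 4: the fitted trend is small.* For a unit vector $\omega$, take $b$ from Lemma 3(b), so that $T\omega=Xb-Eb$. The Kuhn–Tucker conditions and $\|\hat u\|_n\le\|Y\|_n\lesssim1$ give

$$|\hat u'T\omega|/n\le\lambda\|b\|_1/2+\|\hat u\|_n\|Eb\|_n\lesssim1.$$

Hence $\|P\hat u\|_n\lesssim\sqrt{m/n}$ by Lemma 1(c). Since $T\xi=P\tilde u-P\hat u-PEh$,

$$\|T\xi\|_n\lesssim\sqrt{m/n}+\iota a. \tag{18}$$

By (17), $\iota a\lesssim\iota\sqrt m\,\vartheta=o(1)\|T\xi\|_n$. Therefore

$$\|T\xi\|_n\lesssim\sqrt{m/n},\qquad \|\Pi h\|+a/\sqrt m\lesssim m/n, \tag{19}$$

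which proves (i). ■

**Proof of Corollary 2.** Write $\hat\beta=\bar c\beta^0+\Pi h$, where $\bar c\to1$. Then $X\hat\beta=\bar cw+v$ with $v=T\xi+E\Pi h$. By (19) and Lemma 1, $\|E\Pi h\|_n\lesssim m/n$, and $\|T\xi\|_n$, $\|Pw\|_n$ and $\|Pu\|_n$ are all $\lesssim\sqrt{m/n}$. Hence

$$\|v\|_n^2+|w'v|/n+|u'v|/n\lesssim m/n. \tag{20}$$

It follows that $\bar c\,Y'X\hat\beta/\|X\hat\beta\|^2=w'Y/\|w\|^2+O(m/n)$. With (19), this proves the first claim. The second follows because $w'u/\|w\|^2=O_p(n^{-1/2})$ by (21). ■

### A.2 Lemmata

**Lemma 1** *Under **B1**–**B3**, the following hold for all $h\in\mathbb R^k$ simultaneously, with probability tending to one.*

*(a) $\|u\|_n\lesssim1$. Each of $\|E'u/n\|_\infty$, $\|E'w/n-\Sigma\beta^0\|_\infty$, $|w'u/n|$ and $\big|\|w\|_n^2-\beta^{0\prime}\Sigma\beta^0\big|$ is $\lesssim\iota$.*

*(b) $\|Eh\|_n\lesssim\|h\|+\iota\|h_{S^c}\|_1$ and $\|h\|\lesssim\|Eh\|_n+\iota\|h_{S^c}\|_1$.*

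*(c) $\sigma_{\min}(T)\gtrsim n/\sqrt{\bar m}$.*

*(d) $\|Pu\|_n\lesssim\sqrt{\bar m/n}$ and $\|PEh\|_n\lesssim\sqrt{\bar m/n}\,\|h\|+\iota\|h_{S^c}\|_1$.*

**Proof of Lemma 1.** Let $v$ and $\bar v$ each contain $n$ consecutive values of a unit-norm linear combination of $(\Delta\tau_t',e_t',u_t)'$. Each is the image of the shocks under a linear map of norm at most $K$. Moreover, $\sum_{i,j}|\mathbb Ev_i\bar v_j|\le K^2n$.

For any fixed matrix $\mathsf B$ and $x>0$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$\Pr\Big\{|v'\mathsf B\bar v-\mathbb Ev'\mathsf B\bar v|>C\big(\|\mathsf B\|_F\sqrt x+\|\mathsf B\|x\big)\Big\}\le2e^{-x}. \tag{21}$$

We use two standard facts. First, the unit sphere in dimension $j$ has a $1/4$-net of size at most $9^j$, and the norm of a quadratic or bilinear form is at most twice its largest absolute value on such nets. Second, split $h$ into blocks $h_{(1)},h_{(2)},\dots$ of $j$ coordinates each, in decreasing order of magnitude. Then

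$$\sum_{i\ge2}\|h_{(i)}\|\le\|h\|_1/\sqrt j. \tag{22}$$

(a) Apply (21) with $\mathsf B=I$ and $x=2\ln k$, and take a union bound.

(b) Let $j=\lfloor c_1n/\ln k\rfloor$ for a small constant $c_1$. Nets for all vectors with at most $j$ nonzero entries have total size at most $e^{2c_1n}$. By (21) with $\mathsf B=I$ and $x=3c_1n$, we get $\|Eh\|_n\asymp\|h\|$ for all such vectors. By (22), for every $h$,

$$c\|h\|-C\iota\|h\|_1\le\|Eh\|_n\le C(\|h\|+\iota\|h\|_1).$$

Now use $\|h\|_1\le\sqrt s\|h\|+\|h_{S^c}\|_1$ and $\iota\sqrt s\to0$.

(c) Write $T=L\mathcal E$, where $L$ is the lower triangular matrix of ones and $\mathcal E$ has rows $\Delta\tau_{t-1}'$. The $j$th singular value of $L$ is

$$\Big[2\sin\frac{(2j-1)\pi}{4n+2}\Big]^{-1}\ge\frac{n}{\pi j}.$$

Let $\mathsf V$ project on the first $j=C_1\bar m$ right singular vectors. For unit $\nu$, the spectral bound in **B1** gives $\mathbb E\|\mathsf V\mathcal E\nu\|^2\gtrsim j$. By (21) and a net, the deviation from this mean is $\lesssim\sqrt{j\bar m}+\bar m$, uniformly in $\nu$. For a large integer $C_1$ we obtain $\|T\nu\|\gtrsim(n/j)\sqrt j$, as required.

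(d) Divide the sample into $\bar m$ consecutive blocks of nearly equal length, and let $\bar P$ average within blocks. Each column of $L$ is constant on all blocks but one. So $(I-\bar P)L$ is block diagonal, with entries in $[-1,1]$. Its operator norm is $\lesssim n/\bar m$ and its Frobenius norm is $\lesssim n/\sqrt{\bar m}$.

For unit $\nu$ and $v$ as above, the mean of $\nu'T'(I-\bar P)v$ is therefore at most $K^2n$ in absolute value. Applying (21) with $x=C_2\bar m$ shows that, outside an event of probability $4e^{-C_2\bar m}$,

$$|\nu'T'(I-\bar P)v|\lesssim n,\qquad \|\bar Pv\|^2\lesssim\bar m.$$

Let $j=\lfloor\bar m/\ln k\rfloor\ge1$. Take $v=u$, or $v=Eh$ with $h$ a unit vector supported on $S$ or on at most $j$ coordinates. The nets for $(\nu,h)$ have total size $e^{O(\bar m)}$. For large $C_2$, both bounds thus hold uniformly. By (c),

$$\|Pv\|\le\|\bar Pv\|+\frac{\|T'(I-\bar P)v\|}{\sigma_{\min}(T)}\lesssim\sqrt{\bar m}.$$

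For general $h$, apply this bound to $h_S$ and to the blocks of $h_{S^c}$. Then use (22) and $\bar m/j\le2\ln k$. ■

For the last two lemmas, let $\mathsf n_k$ and $\mathsf n_m$ be independent standard Gaussian vectors, and put

$$F=f+\{v:v_S=0,\ \|v\|_\infty\le1\}.$$

The set $F$ is orthogonal to $\beta^0$ and has support function $\psi$. Its distance from the origin is $\kappa$. A coordinatewise calculation gives $M(\mu)=\mathbb E\operatorname{dist}^2(\mathsf n_k,\mu F)$.

**Lemma 2** *Under **B1**–**B4**, $m^*\asymp s\ln(ek/s)$. If $k/s\to\infty$, then $m^*\sim2\kappa^2\ln(k/s)$.*

**Proof of Lemma 2.** Let $\chi(\mu)=\mathbb E(|\mathsf n|-\mu)_+^2$. It satisfies $e^{-(\mu+2)^2/2}\lesssim\chi(\mu)\le e^{-\mu^2/2}$. With or without **B4**,

$$\max\{s,\ \mu^2\kappa^2,\ (k-s)\chi(\mu)\}\le M(\mu)\le\Big(\sqrt{s+k\chi(\mu)}+\mu\|f\|\Big)^2. \tag{23}$$

The second lower bound is Jensen's inequality. The third holds because $\mathbb E(|\mathsf n+x|-\mu)_+^2$ is even and convex in $x$. The upper bound is the triangle inequality.

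Taking $\mu^2=2\ln(k/s)$ gives $m^*\lesssim s\ln(ek/s)$. If $k/s$ is bounded, $m^*\ge s$ gives the reverse inequality.

Suppose now that $k/s\to\infty$, and fix $\eta\in(0,1)$. Uniformly over $\mu^2\le2(1-\eta)\ln(k/s)$, the term $(k-s)\chi(\mu)$ is of larger order than $s\ln(k/s)$. Hence eventually $m^*\ge2(1-\eta)\kappa^2\ln(k/s)$.

For the matching upper bound, take $\mu=\sqrt{2\ln(k/s)}/(1-\eta)$. The indices $j\notin S$ with $|g_j|\le\eta$ contribute at most $k\chi((1-\eta)\mu)\le s$. There are $O(s/\eta^2)$ other indices, and for each,

$$(|\mathsf n+\mu g_j|-\mu)_+\le|\mathsf n|+\mu(|g_j|-1)_+.$$

So $M(\mu)\le\mu^2\kappa^2+O(\mu s)$. Use **B4** and let $\eta\downarrow0$. ■

**Lemma 3** *Assume **B1**–**B3**. There are constants $c,\eta>0$ such that the following hold with probability tending to one. Parts (a) and (b) assume the conditions of Proposition 3(i). Part (c) assumes **B4** and $m\le(1-\epsilon)m^*$.*

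*(a) For some $\mu$ with $1\lesssim\mu\lesssim\sqrt\ell$, and all $h$,*

$$c\|\Pi h\|+\frac{\eta\mu}{\sqrt m}\|h_{S^c}\|_1\le\|A'h\|+\frac{\mu}{\sqrt m}\psi(h).$$

*(b) Every $\omega\in\mathbb R^m$ equals $A'b$ for some $b$ with $\|b\|\lesssim\|\omega\|$ and $\|b\|_1\lesssim\sqrt{m/\ell}\,\|\omega\|$.*

*(c) There is a unit vector $d\in\mathcal C$, orthogonal to $\beta^0$, with $\psi(d)\le-\eta\sqrt s$.*

**Proof of Lemma 3.** We use Gordon's comparison inequality in the form given by Thrampoulidis, Oymak and Hassibi (2015). Let $h$ and $\nu$ range over compact subsets of the unit spheres of $\mathbb R^k$ and $\mathbb R^m$, and let $\varphi$ be continuous. Then for every $x$,

$$\Pr\Big\{\min_h\max_\nu[h'G\nu+\varphi(h)]<x\Big\}\le2\Pr\Big\{\min_h\max_\nu[\mathsf n_m'\nu-\mathsf n_k'h+\varphi(h)]\le x\Big\}. \tag{24}$$

The same holds with the roles of $h$ and $\nu$ exchanged.

Write $\mathsf R(\mu)=\operatorname{dist}(\mathsf n_k,\mu F)$. This is a 1-Lipschitz function of $\mathsf n_k$, so its variance is at most one. Hence $\mathsf R(\mu)=\sqrt{M(\mu)}+O_p(1)$ for any nonrandom $\mu$. Likewise $\|\mathsf n_m\|=\sqrt m+O_p(1)$.

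(a) We first find $\mu_0\lesssim\sqrt\ell$ with $M(\mu_0)\le m/(1+\epsilon)$. If $m\ge C_0s\ln(ek/s)$, take $\mu_0^2=2\ln(16k/m)$. For large $C_0$, (23) gives $M(\mu_0)\le m/2$.

Otherwise **B4** holds, and we let $\mu_0$ minimise $M$. Then

$$\mu_0^2\le m/(\epsilon s)\lesssim\ln(ek/s)\lesssim\ell,$$

where the last two steps use $m<C_0s\ln(ek/s)$.

In both cases $m\to\infty$ and $s\ell\lesssim m$. Also $\mu_0\gtrsim1$, because $\sqrt k\le\sqrt{M(\mu_0)}+C\mu_0\sqrt k$ and $M(\mu_0)\le(1-\epsilon)k$.

Put $\mu=\mu_0/(1-\eta)$. The set $F_\eta=(1-\eta)F+\eta f$ has support function $\psi_\eta(h)=\psi(h)-\eta\|h_{S^c}\|_1$. Apply (24) with $\varphi=\mu\psi_\eta$, all unit $\nu$, and all unit $h$ orthogonal to $\beta^0$. The min–max on the right is at least

$$\|\mathsf n_m\|-\operatorname{dist}(\mathsf n_k,\mu F_\eta)\ge\|\mathsf n_m\|-\mathsf R(\mu_0)-\eta\mu\|f\|\ge\big\{1-(1+\epsilon)^{-1/2}-C\eta\big\}\sqrt m-O_p(1).$$

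For small $\eta$, it follows that $\|G'h\|+\mu\psi_\eta(h)\ge c\sqrt m$ for all such $h$. The claim follows by homogeneity, since $A'h$ and $\psi_\eta(h)$ depend only on $\Pi h$.

(b) If $m>k/3$, then $\ell\lesssim1$. The smallest singular value of $\Pi G$ is at least $\sqrt{k-1}-\sqrt m-O_p(1)$, so $\sigma_{\min}(A)\gtrsim1$. The vector $b=A(A'A)^{-1}\omega$ then suffices.

If $m\le k/3$, we use the Gaussian quotient property (Wojtaszczyk, 2010; Foucart and Rauhut, 2013, Chapter 11). It concerns an $m\times k_1$ matrix of independent $\mathcal N(0,1/m)$ entries with $k_1\ge2m$. With probability at least $1-e^{-cm}$, every $\omega$ has a preimage $b$ with $\|b\|_1\le C\sqrt{m/\ln(ek_1/m)}\,\|\omega\|$.

Apply this to the rows of $A$ outside $S$, with $k_1=k-s\ge2k/3$. We obtain $b$ supported off $S$ with the required $\ell_1$ bound. Averaging (a) at $b$ and $-b$ cancels the term $f'b$. This leaves $c\|b\|\le\|\omega\|+\mu\|b\|_1/\sqrt m\lesssim\|\omega\|$.

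(c) Projecting on the direction of the point of $F$ nearest the origin gives

$$\mathsf R(\mu)\ge\mu\kappa-O_p(1),\quad\text{uniformly in }\mu\ge0. \tag{25}$$

For $\mu'\ge\mu$, convexity gives $\mu F+(\mu'-\mu)f\subset\mu'F$. So $\mathsf R(\mu)\ge\mathsf R(\mu')-(\mu'-\mu)\|f\|$. Use this on a grid of $O(1/\eta)$ equally spaced points in $[0,\sqrt{m^*}/\kappa]$, and use (25) beyond that interval. Since $\|f\|\lesssim\kappa$ by **B4**,

$$\inf_{\mu\ge0}\mathsf R(\mu)\ge(1-C\eta)\sqrt{m^*}-O_p(1). \tag{26}$$

Work in the orthogonal complement of $\beta^0$. Let $F^+$ be the closed $\eta\sqrt s$-neighbourhood of $F$. For small $\eta$ it does not contain the origin. By (25) and (26),

$$\inf_{\mu\ge0}\operatorname{dist}(\Pi\mathsf n_k,\mu F^+)\ge\inf_{\mu\ge0}\{\mathsf R(\mu)-\eta\mu\sqrt s\}-O_p(1)\ge(1-C'\eta)\sqrt{m^*}-O_p(1).$$

Let $\mathcal N$ be the polar of the cone generated by $F^+$. When the left side is positive, it equals the maximum of $\mathsf n_k'd$ over unit $d\in\mathcal N$. Since $m^*\to\infty$ and $m\le(1-\epsilon)m^*$, this maximum minus $\|\mathsf n_m\|$ tends to infinity in probability for small $\eta$.

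Apply (24) with the roles exchanged and $\varphi=0$. With probability tending to one, every $\nu\ne0$ admits some $d\in\mathcal N$ with $d'A\nu>0$. The range of $A$ is then disjoint from the compact convex set $F^+$.

A separating hyperplane gives a unit vector $d$ orthogonal to that range, with $\max_{v\in F^+}v'd\le0$. This says that $A'd=0$ and $\psi(d)+\eta\sqrt s\le0$. ■
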